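\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\vm}[1]{\boldsymbol{#1}}
\newcommand{\A}{\vm{A}}
\newcommand{\D}{\vm{D}}
\newcommand{\I}{\vm{I}}
\newcommand{\Sig}{\vm{\Sigma}}
\newcommand{\Gam}{\vm{\Gamma}}
\newcommand{\x}{\vm{x}}
\newcommand{\y}{\vm{y}}
\newcommand{\z}{\vm{z}}
\newcommand{\h}{\vm{h}}
\newcommand{\xh}{\hat{\vm{x}}}
\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{The Exact Exponent of the Gap to the Genie in\\ MMSE Estimation of Block Sparse Signals}
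\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian signal with at most $K$ active blocks among $R$ blocks of length $Q$ is observed through $M$ noisy Gaussian measurements. For fixed $R$, a replica computation of Vehkaper\"a, Chatterjee and Skoglund predicts that the \emph{minimum mean square error} (MMSE) approaches that of a \emph{genie} who knows the active blocks. We prove this prediction and determine the size of the gap between the two errors. For fixed $R$, the gap per component is of exact order $Q^{-1/2}e^{-Q\Ex_0}$, with an explicit $\Ex_0$. We then let $R$ and $K$ vary with $Q$, while $KQ/M$ converges. The prediction holds for all support distributions if $Q^{-1}\log(R/K)$ stays below an explicit constant. Above that constant, no estimator of a uniformly placed signal is asymptotically better than the zero vector. Our main result is the \emph{exact exponent} of the gap for uniformly placed blocks, throughout the region below the threshold and for both fixed and growing $K$.
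\end{abstract}

\section{Introduction}

In \emph{compressive sensing} \cite{CRT,Donoho}, a structured vector $\x\in\mathbb{R}^N$ has to be estimated from a known matrix $\A$ and the observations
\begin{equation}\label{eq:model}
\y=\A\x+\vm{n}\in\mathbb{R}^M,
\end{equation}
where $\vm{n}$ is noise. The structure studied here is \emph{block sparsity}: $\x$ consists of $R$ blocks of length $Q$, of which at most $K$ are active. The error of a \emph{genie-aided} estimator, which is told the active blocks, is a lower bound on the \emph{minimum mean square error} (MMSE).

Vehkaper\"a, Chatterjee and Skoglund \cite{VCS} considered Gaussian signals and matrices, with $R$ and $N/M$ fixed and $Q\to\infty$. Their Claim~1 expresses the limiting MMSE through the Tse--Hanly equation \cite{TH}, and implies that the genie bound is attained in the limit. The derivation uses the non-rigorous replica method. It does not say how fast the gap closes, or how long the blocks must be compared with their number.

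We answer both questions. Theorem~\ref{thm:fixed} proves the claim of \cite{VCS} with an error bound that is uniform in $R$, and finds the gap up to a constant factor when $R$ is fixed. Theorem~\ref{thm:threshold} shows that the critical block length is an explicit multiple of $\log(R/K)$. Theorem~\ref{thm:exponent}, the main result, gives the exact exponent of the gap for all longer blocks.

Replica formulas for \eqref{eq:model} were proved for independent and identically distributed (IID) components by Reeves and Pfister \cite{RP} and by Barbier \emph{et al.} \cite{BMDK}. IID blocks of fixed length are studied in \cite{BMDK,ZBK}. Such formulas give the MMSE per component up to an additive $o(1)$, so they do not resolve a gap that is exponentially small in a growing $Q$. For Gaussian mixtures in fixed dimension, MMSE bounds and low noise expansions appear in \cite{Flam,Renna}. When $K=1$, finding the support is the subspace classification problem of Nokleby, Rodrigues and Calderbank \cite{NRC}, who gave upper and lower bounds on its capacity. Butucea \emph{et al.} \cite{BMNT} characterized the Hamming risk of support selection when the blocks are observed independently. The transition in Theorem~\ref{thm:threshold} is a relative of the all-or-nothing phenomenon of Reeves, Xu and Zadik \cite{RXZ} for binary signals. To our knowledge, the order and the exponents of the gap obtained below are new.

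Several tools are borrowed. The log-determinant formula goes back to \cite{VS}, and estimates with bounded error of the kind in Lemma~\ref{lem:logdet} are known \cite{HKLNP}. Lemma~\ref{lem:global} combines a threshold argument as in \cite{SC} with the concavity of partial capacities used in \cite{JB}. The converse in Theorem~\ref{thm:threshold} follows the area argument described in \cite{RXZ}. For fixed $K$ we use Gallager's bound \cite{Gallager} and the tilting method of \cite{SGB}.

\subsection{Notation}

Logarithms are natural, $[a]^+=\max(a,0)$, and $\|\cdot\|$ is the Euclidean or operator norm. The zero-mean Gaussian density with covariance $\Sig$ is $g(\cdot\,;\Sig)$. For a set $U$ of blocks, $\x_U$ and $\A_U$ contain the corresponding entries and columns. The symmetric difference of two sets is $S\sd T$. Positive constants $c,C$ may change from line to line and do not depend on $M,Q,R,K$. We write $a\asymp b$ if $cb\le a\le Cb$ for all large $Q$.

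\section{System Model}

\subsection{Block Sparsity}

Let $N=RQ$ and $0\le\delta<1$. The \emph{support} $S\subseteq\{1,\dots,R\}$ is random, with probabilities $\omega_S$ that vanish for $|S|>K$. Given $S$, the signal has density $g(\x;\D_S)$, where the diagonal matrix $\D_S$ equals $1$ on the blocks in $S$ and $\delta^2$ elsewhere. This is the source of \cite{VCS}. We call the support \emph{uniform} if it is uniformly distributed on the sets of size exactly $K$.

The entries of $\A$ are IID $\mathcal{N}(0,1/M)$, and those of $\vm{n}$ are IID $\mathcal{N}(0,\sigma^2)$ with $\sigma>0$ fixed. The matrix, the noise and the pair $(S,\x)$ are independent.

\subsection{Posterior Mean Estimation}

For every set $S$ of blocks, put
\[
\Sig_S=\sigma^2\I+\A\D_S\A^\T,\qquad p_S=g(\cdot\,;\Sig_S),\qquad
\h^S=\A^\T\Sig_S^{-1}\y,\qquad \xh_S=\D_S\h^S .
\]
The genie outputs $\xh_S$ for the true $S$. The posterior of the support is $\pi_S\propto\omega_Sp_S(\y)$, and the MMSE estimate is $\xh=\sum_S\pi_S\xh_S$. We work with the unnormalized errors, averaged also over $\A$,
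\[
\MSE=\E\|\x-\xh\|^2,\qquad \MSE_{\mathsf g}=\E\|\x-\xh_S\|^2,\qquad \Delta=\MSE-\MSE_{\mathsf g}.
\]

\begin{prop}\label{prop:basic}
Let $S'$ be drawn from $\pi$, independently of $S$ given $(\y,\A)$. Then
\begin{equation}\label{eq:gap}
\Delta=\E\|\xh_S-\xh\|^2=\min_{\phi}\E\|\xh_S-\phi(\y,\A)\|^2=\tfrac12\E\|\xh_S-\xh_{S'}\|^2 .
\end{equation}
For any two sets $S,T$ and $U=S\sd T$,
\begin{equation}\label{eq:diff}
\|\xh_S-\xh_T\|\le\min\Big\{\frac{\|\y\|}{\sigma},\ \Big(1+\frac{\|\A_U\|}{2\sigma}\Big)\|\h^S_U\|\Big\}.
\end{equation}
\end{prop}
\begin{proof}
Since $\xh_S=\E[\x\mid\y,\A,S]$ and $\xh=\E[\xh_S\mid\y,\A]$, \eqref{eq:gap} follows from orthogonality. For \eqref{eq:diff}, use $\|\D_T\A^\T\Sig_T^{-1}\|\le1/(2\sigma)$ and the resolvent identity in the form
$\xh_T-\xh_S=(\I-\D_T\A^\T\Sig_T^{-1}\A)(\D_T-\D_S)\h^S$.
\end{proof}

\section{Main Results}

\subsection{Equivalent AWGN Channel}

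For $s>0$ and a diagonal matrix $\D$ with entries $d_i\in[0,1]$, let
\[
F(v;s,\D)=\log v+\frac sv-1+\frac1M\sum_i\log\Big(1+\frac{d_i}v\Big),\qquad
V(s,\D)=\min_{v>0}F(v;s,\D).
\]
The function $F$ is strictly convex in $\log v$. Its minimizer $v(s,\D)$ is the solution of the Tse--Hanly equation
\begin{equation}\label{eq:TH}
v=s+\frac1M\sum_i\frac{d_iv}{d_i+v}.
\end{equation}
Both $v$ and $V$ are smooth in the parameters, and the first derivatives of $V$ are those of $F$ at the minimizer.

Let $\xi_S^2=v(\sigma^2,\D_S)$. If $S$ is known and $\x$ is observed in additive white Gaussian noise (AWGN) of variance $\xi_S^2$, the average error is
\[
\MSE_{\mathsf{eq}}=\sum_S\omega_S\,\xi_S^2\tr\big[\D_S(\D_S+\xi_S^2\I)^{-1}\big].
\]
Claim~1 of \cite{VCS} states that $(\MSE-\MSE_{\mathsf{eq}})/N\to0$ for fixed $R$ and $N/M$. To describe the gap, define
\[
\chi_{S,T}(t)=\tfrac12\big[V(\sigma^2,(1-t)\D_S+t\D_T)-(1-t)V(\sigma^2,\D_S)-tV(\sigma^2,\D_T)\big].
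\]
For fixed $R$ and $N/M$, this function does not depend on $Q$.

\begin{thm}\label{thm:fixed}
(a) There are $c,C>0$, depending only on $\beta,\sigma,\delta$, such that for all sizes with $N\le\beta M$ and all weights $\omega$,
\[
|\MSE_{\mathsf g}-\MSE_{\mathsf{eq}}|\le C,\qquad 0\le\Delta\le CNe^{-cQ}.
\]
(b) Fix $R$, $\beta=N/M$ and $\omega$, with at least two supports of positive weight. As $Q\to\infty$,
\[
\frac\Delta N\asymp\frac{e^{-Q\Ex_0}}{\sqrt Q},\qquad
\Ex_0=\frac R\beta\ \min_{S\ne T,\ \omega_S\omega_T>0}\ \max_{0\le t\le1}\chi_{S,T}(t)>0 .
\]
\end{thm}

The proof is in Appendix~\ref{app:fixed}. Part (a) establishes the claim of \cite{VCS} with error $O(1/N+e^{-cQ})$, however many blocks there are.

\subsection{Performance with a Growing Number of Blocks}

We now take $\delta=0$ and allow $N/M$ to be unbounded. Let $M,R,K$ depend on $Q\to\infty$ so that
\begin{equation}\label{eq:regime}
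\frac{KQ}M\to b\in(0,\infty),\qquad \frac1Q\log\frac RK\to\kappa\in[0,\infty].
\end{equation}
For a number $a\ge0$, write $F(v;s,a)=\log v+s/v-1+a\log(1+1/v)$, with minimum $V(s,a)$ and minimizer $v(s,a)$. As a minimum of affine functions, $V$ is concave in $(s,a)$. Set
\[
\xi^2=v(\sigma^2,b)=\tfrac12\Big(\sigma^2+b-1+\sqrt{(\sigma^2+b-1)^2+4\sigma^2}\Big),\qquad \theta=1+\xi^{-2},
\]
\[
J(u)=\frac{u-1-\log u}2,\qquad
\kappa_c=\kappa_c(\sigma^2,b)=\frac{\log(\sigma^2+b)-V(\sigma^2,b)}{2b}.
\]
The inequalities $V(\sigma^2,b)\le F(\sigma^2+b;\sigma^2,b)<\log(\sigma^2+b)<F(\xi^2;\sigma^2+b,0)$ show that
\begin{equation}\label{eq:kc}
0<\kappa_c<J(\theta).
\end{equation}

\begin{thm}\label{thm:threshold}
Assume $\delta=0$ and \eqref{eq:regime}.

(a) If $\kappa<\kappa_c$, then $\MSE=\MSE_{\mathsf{eq}}+o(KQ)$, uniformly in the weights $\omega$.

(b) If $\kappa>\kappa_c$ and the support is uniform, then $\MSE/(KQ)\to1$.
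\end{thm}

For a uniform support, the error per active component thus jumps from $\xi^2/(1+\xi^2)$ to the prior variance when $Q$ falls below $\kappa_c^{-1}\log(R/K)$. For example, $b=1/2$ and $\sigma^2=0.1$ give $\kappa_c\approx0.709$. The next theorem covers the whole range $\kappa<\kappa_c$.

\begin{thm}\label{thm:exponent}
Assume $\delta=0$ and \eqref{eq:regime} with $\kappa<\kappa_c$. Let the support be uniform and $R\ge2K$. Then
\[
\lim_{Q\to\infty}-\frac1Q\log\frac{\Delta}{KQ}=\Ex>0
\]
in each of the following cases.

(a) If $K\to\infty$ and $Q^{-1}\log K\to\gamma\in[0,\infty]$, then
\begin{equation}\label{eq:Ea}
\Ex=\min_{1/\theta\le u\le1}\max\big\{J(u),\ J(\theta u)-\kappa,\ J(u)+J(\theta u)-\kappa-\gamma\big\}.
\end{equation}

(b) If $K$ is fixed, then
\begin{equation}\label{eq:Eb}
\Ex=\min_{1\le j\le K}\ \min_{u>0}\big\{jJ(u)+[\,jJ(u)+\Psi_j(u)-j\kappa\,]^+\big\},
\end{equation}
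where
\[
\Psi_j(u)=\frac K{2b}\Big[V\Big(\sigma^2+\frac{ujb}K,\ b-\frac{jb}K\Big)-V(\sigma^2,b)\Big].
\]
\end{thm}

Every sequence of values of $K$ has a subsequence of one of these two types. Theorems~\ref{thm:threshold} and~\ref{thm:exponent} are proved in Appendices~\ref{app:threshold} and~\ref{app:exponent}.

\begin{remark}
Formula \eqref{eq:Ea} says that the equivalent AWGN channel also describes exponentially rare events. In that channel, about $\Lambda_1=Ke^{-QJ(u)}$ active blocks and $\Lambda_0=Re^{-QJ(\theta u)}$ inactive blocks have energy near $uQ(1+\xi^2)$. A confusion needs one block of each kind. The mean number of disjoint such pairs is of order $\min\{\Lambda_1,\Lambda_0,\Lambda_0\Lambda_1\}$, which accounts for the three terms.
\end{remark}

\begin{remark}
Concavity of $V$ gives $\Psi_j(1)\ge j\kappa_c$, with equality for $j=K$. Hence \eqref{eq:Eb} is positive for $\kappa<\kappa_c$ and tends to zero as $\kappa\uparrow\kappa_c$. By \eqref{eq:kc}, the exponent \eqref{eq:Ea} stays bounded away from zero up to the threshold.
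\end{remark}

\begin{cor}
In Theorem~\ref{thm:exponent}(a), let $\kappa=0$. If $\gamma=0$, then
$\Ex=\frac12\log\big(1+\frac1{4\xi^2(1+\xi^2)}\big)$.
If $\gamma=\infty$, then $\Ex=J(\xi^2\log\theta)$, which is the Chernoff information between $\mathcal N(0,\xi^2)$ and $\mathcal N(0,1+\xi^2)$.
\end{cor}
\begin{proof}
The minimizers in \eqref{eq:Ea} are $u=2/(1+\theta)$ and $u=\xi^2\log\theta$, respectively.
\end{proof}

\section{Conclusions}

The cost of not knowing a block support was determined up to a constant factor for a fixed number of blocks, and on the exponential scale for a growing number of uniformly placed blocks. The exponents and the critical block length are all computed from the Tse--Hanly equation. The boundary case $\kappa=\kappa_c$ is not treated. The estimators in the proofs search over all supports, and we make no claim about efficient algorithms when $R$ grows.

\appendices

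\section{Auxiliary Results}

We use the following standard facts; see \cite{BLM,Vershynin} for the concentration bounds.
\begin{itemize}
\item An $a$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\E e^{\lambda(f-\E f)}\le e^{\lambda^2a^2/2}$. Also, $\Prob(\|\A_U\|>1+\sqrt{|U|Q/M}+t)\le e^{-Mt^2/2}$.
\item The upper tail of $\chi_n^2/n$ at $u\ge1$ and its lower tail at $u\le1$ are at most $e^{-nJ(u)}$. A fixed open interval containing $u$ has probability at least $e^{-nJ(u)-o(n)}$.
\item A sum of $O(M)$ independent $\chi_1^2$ variables with bounded weights deviates from its mean by more than $\eta M$ with probability at most $2e^{-c(\eta)M}$ (Bernstein). If its variance is at least $cM$, its distribution function is within $C/\sqrt M$ of the Gaussian one with the same mean and variance (Berry--Esseen).
\end{itemize}

\begin{lemma}\label{lem:logdet}
Let $\D$ be diagonal with entries in $[0,1]$, at most $\beta M$ of them non-zero. Let $s\ge\sigma^2$, $\Sig=s\I+\A\D\A^\T$ and $v=v(s,\D)$. Both
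\[
X=\log\det\Sig-MV(s,\D)\qquad\text{and}\qquad X=\tr\Sig^{-1}-M/v
\]
satisfy $\E e^{\lambda X}\le e^{C(1+\lambda^2)}$ for all real $\lambda$, and hence $\Prob(|X|>t)\le Ce^{-ct^2}$. Moreover,
\begin{equation}\label{eq:genie}
\Big|\E\tr(\D-\D\A^\T\Sig^{-1}\A\D)-\sum_i\frac{d_iv}{d_i+v}\Big|\le C .
\end{equation}
The constants depend only on $\beta$ and $\sigma$.
\end{lemma}
\begin{proof}
The gradients of $\log\det\Sig$ and $\tr\Sig^{-1}$ in $\A$ are $2\Sig^{-1}\A\D$ and $-2\Sig^{-2}\A\D$. They have rank at most $M$ and norms at most $s^{-1/2}$ and $s^{-3/2}$. These two numbers are therefore Lipschitz constants with respect to the standard Gaussian matrix $\sqrt M\A$. It remains to estimate the means.

Let $m=\E\tr\Sig^{-1}/M$. For the $i$th column $\vm a_i$, put $\Sig_{(i)}=\Sig-d_i\vm a_i\vm a_i^\T$ and $X_i=\vm a_i^\T\Sig_{(i)}^{-1}\vm a_i$. Since $\vm a_i$ is independent of $\Sig_{(i)}$ and $|\tr\Sig_{(i)}^{-1}-\tr\Sig^{-1}|\le1/s$,
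\[
|\E X_i-m|\le\frac1{Ms},\qquad \operatorname{Var}X_i\le\frac2{Ms^2}+\frac1{M^2s^3}.
\]
The function $\phi_i(x)=d_ix/(1+d_ix)$ has $|\phi_i'|\le1$ and $|\phi_i''|\le2$ on $[0,\infty)$. Thus $\E\phi_i(X_i)=\phi_i(m)+O(1/(Ms))$. The Sherman--Morrison formula gives $M=s\tr\Sig^{-1}+\sum_i\phi_i(X_i)$, so
\[
sm+\frac1M\sum_i\phi_i(m)=1+O(1/(Ms)).
\]
The left side has derivative at least $s$ in $m$, and equals $1$ at $m=1/v$ by \eqref{eq:TH}. Hence $|m-1/v|\le C/(Ms^2)$.

The difference $\E\log\det\Sig-MV(s,\D)$ has derivative $M(m-1/v)$ in $s$ and vanishes as $s\to\infty$. It is therefore bounded. Finally, the trace in \eqref{eq:genie} equals $\sum_id_i(1-\phi_i(X_i))$, and the same estimates apply to it.
\end{proof}

By \eqref{eq:genie}, $|\MSE_{\mathsf g}-\MSE_{\mathsf{eq}}|\le C$ in the settings of all three theorems. In these settings we also have $\E\|\y\|^{2k}\le C_kM^k$, because given $\x$ the variable $\|\y\|^2$ is distributed as $(\sigma^2+\|\x\|^2/M)\chi_M^2$.

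\begin{lemma}\label{lem:transfer}
Fix $a\ge2$. For every sufficiently large constant $L$, the variable
\[
Z=\sum_{r=1}^R\|\h_r^S\|^2\,\ind\{\|\A_r\|\le a,\ \|\h_r^S\|^2>LQ\}
\]
satisfies $\E Z\le Re^{-cLQ}$. If $\hat S$ is an estimate of $S$, $U=S\sd\hat S$, and $\|\A_U\|\le a$ on an event $\mathcal F$, then
\begin{equation}\label{eq:transfer}
\Delta\le C\big(LQ\,\E[|U|\ind_{\mathcal F}]+Re^{-cLQ}+M\,\Prob(\mathcal F^c)^{1/2}\big).
\end{equation}
Here $c$ and $C$ do not depend on $L$.
\end{lemma}
\begin{proof}
Given $(\A,S)$, the vector $\h_r^S$ is zero-mean Gaussian with covariance $\A_r^\T\Sig_S^{-1}\A_r\preceq\sigma^{-2}\|\A_r\|^2\I$. The chi-square tail bound gives the estimate of $\E Z$. On $\mathcal F$ we have $\|\h_U^S\|^2\le LQ|U|+Z$. Take $\phi=\xh_{\hat S}$ in \eqref{eq:gap}. Use the second bound of \eqref{eq:diff} on $\mathcal F$, and the first bound with the Cauchy--Schwarz inequality on $\mathcal F^c$.
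\end{proof}

We also need the \emph{tilted density} between $p=g(\cdot\,;\Sig)$ and $q=g(\cdot\,;\Sig')$. For $0<t<1$ it is
\[
\tilde p=e^{\chi(t)}p^tq^{1-t}=g(\cdot\,;\tilde\Sig),\qquad \tilde\Sig^{-1}=t\Sig^{-1}+(1-t)\Sig'^{-1},
\]
where $\chi$ is the concave function
\begin{equation}\label{eq:chi}
\chi(t)=\tfrac12\big[\log\det((1-t)\Sig+t\Sig')-(1-t)\log\det\Sig-t\log\det\Sig'\big].
\end{equation}
Let $\nu_i$ be the eigenvalues of $\tilde\Sig^{1/2}(\Sig'^{-1}-\Sig^{-1})\tilde\Sig^{1/2}$, so that $|\nu_i|\le1/\min(t,1-t)$. Under $\tilde p$, the coordinates $\zeta_i$ of $\tilde\Sig^{-1/2}\y$ in the eigenbasis are IID standard Gaussian, and
\begin{equation}\label{eq:llr}
\ell:=\log\frac{p(\y)}{q(\y)}=-\chi'(t)+\frac12\sum_{i=1}^M\nu_i(\zeta_i^2-1).
\end{equation}

\section{Derivation of Theorem~\ref{thm:fixed}}\label{app:fixed}

Let $\chi$ be \eqref{eq:chi} for $p=p_S$ and $q=p_T$. By Lemma~\ref{lem:logdet} and H\"older's inequality,
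\begin{equation}\label{eq:chimgf}
\E e^{\lambda(\chi(t)-M\chi_{S,T}(t))}\le e^{C(1+\lambda^2)}\qquad(\lambda\in\mathbb R).
\end{equation}

\subsection{The Uniform Bound}

Let $v=v(\sigma^2,(\D_S+\D_T)/2)\le\sigma^2+\beta$. Bounding $V(\sigma^2,\D_S)$ and $V(\sigma^2,\D_T)$ by the values of $F$ at this $v$ gives
\begin{equation}\label{eq:bhatt}
M\chi_{S,T}(\tfrac12)\ge\frac{Q|S\sd T|}2\log\frac{v+(1+\delta^2)/2}{\sqrt{(v+1)(v+\delta^2)}}\ge cQ|S\sd T| .
\end{equation}
Let $\hat S$ maximize $p_T(\y)$. Then $\Prob(\hat S=T\mid S)\le\E\int\sqrt{p_Sp_T}\le Ce^{-cQ|S\sd T|}$. With $\Lambda=Re^{-cQ}$, this yields $\Prob(|U|=i)\le C\Lambda^i/i!\le C(e\Lambda/i)^i$. Therefore
\[
\E|U|\le2e\Lambda+C\sum_{i>2e\Lambda}e\Lambda\,2^{-(i-1)}\le C\Lambda .
\]
Apply \eqref{eq:transfer} with $\mathcal F=\{\|\A\|\le2+\sqrt\beta\}$. Since $\Prob(\mathcal F^c)\le e^{-M/2}$ and $Q\le\beta M$, part (a) follows.

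\subsection{The Exact Order}

Put $\Delta_{S,T}=\E\int\min(p_S,p_T)\|\xh_S-\xh_T\|^2\,d\y$. The last expression in \eqref{eq:gap} is at most the sum of $\Delta_{S,T}$ over the pairs of positive weight. The first is at least $\frac12\min(\omega_S,\omega_T)\Delta_{S,T}$ for each pair. It thus suffices to show that
\begin{equation}\label{eq:pair}
\Delta_{S,T}\asymp\sqrt M e^{-M\chi_*},\qquad \chi_*=\max_t\chi_{S,T}(t).
\end{equation}
The function $\chi_{S,T}$ vanishes at $0$ and $1$, and $\chi_*>0$ by \eqref{eq:bhatt}. Fix a maximizer $t\in(0,1)$. With $Y=\|\xh_S-\xh_T\|^2$, and $\tilde\E$ denoting expectation under $\tilde p$ given $\A$,
\[
\Delta_{S,T}=\E\big[e^{-\chi(t)}W\big],\qquad W=\tilde\E\big[Y\min(e^{(1-t)\ell},e^{-t\ell})\big].
\]

Let $\mathcal A$ be the event that $\|\A\|\le2+\sqrt\beta$ and $\chi(t)\ge M\chi_*/2$. Its complement has probability at most $Ce^{-cM}$. On $\mathcal A$, the spectra of $\Sig_S,\Sig_T,\tilde\Sig$ lie in a fixed compact subset of $(0,\infty)$, and so
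\[
cM\le\chi(t)=-\frac12\sum_i\big[t\log(1-(1-t)\nu_i)+(1-t)\log(1+t\nu_i)\big]\le C\sum_i\nu_i^2 .
\]
Hence $\ell$ has variance of order $M$ under $\tilde p$, and the Berry--Esseen bound applies to \eqref{eq:llr}.

\emph{Upper bound.} On $\mathcal A$, every unit interval contains $\ell$ with tilted probability at most $C/\sqrt M$. Thus $\tilde\E\min(e^{(1-t)\ell},e^{-t\ell})\le C/\sqrt M$. Also $Y\le\|\y\|^2/\sigma^2$, so $\tilde\E[Y\ind\{Y>CM\}]\le C$ for large $C$. It follows that $W\le C\sqrt M$ on $\mathcal A$. For every $\A$ we have $W\le M(1+\|\A\|^2/\sigma^2)$. Hence $\E W^2\le CM$, and the Cauchy--Schwarz inequality with \eqref{eq:chimgf} gives the upper bound in \eqref{eq:pair}.

\emph{Lower bound.} The identity $\A(\xh_S-\xh_T)=\sigma^2(\Sig_T^{-1}-\Sig_S^{-1})\y$ shows that $Y\ge c\sum_i\nu_i^2\zeta_i^2$ on $\mathcal A$. By Chebyshev's inequality, $Y\ge cM$ except with tilted probability $O(1/M)$.

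By \eqref{eq:chimgf}, there is an event of probability at least $1/2$ on which $\mathcal A$ holds and $|\chi-M\chi_{S,T}|\le C$ at the three points $t$ and $t\pm M^{-1/2}$. As $\chi_{S,T}'(t)=0$, the three values of $\chi$ differ by $O(1)$. Concavity then gives $|\chi'(t)|\le C\sqrt M$. By Berry--Esseen, $\{|\ell|\le a\}$ has tilted probability at least $(ca-C)/\sqrt M$ for each fixed $a$ and large $M$. Taking $a$ large gives $W\ge c\sqrt M$ on this event. This proves \eqref{eq:pair}. \hfill$\square$

\section{Derivation of Theorem~\ref{thm:threshold}}\label{app:threshold}

From now on $\delta=0$, \eqref{eq:regime} holds and $Q$ is large. Note that $K=o(M)$, and that
\begin{equation}\label{eq:count}
\#\{U:|U|\le m\}\le\sum_{i\le m}R^i/i!\le e^K(R/K)^m .
\end{equation}
For $0\le f\le b'\le b$ we have
\begin{equation}\label{eq:concave}
V(\sigma^2+f,b'-f)-V(\sigma^2,b')\ \ge\ V(\sigma^2+f,b-f)-V(\sigma^2,b)\ \ge\ 2f\kappa_c(\sigma^2,b).
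\end{equation}
Indeed, $v(s,a)$ solves $1=s/v+a/(1+v)$, so $v(\sigma^2+f,b'-f)\ge v(\sigma^2,b')$. Since $\partial V/\partial a=\log(1+1/v)$, the left side is non-increasing in $b'$. The second inequality follows from concavity in $f$, with equality at $f=0$ and $f=b$.

\begin{lemma}\label{lem:global}
Let $\kappa<\kappa_c$ and $d=(\kappa_c-\kappa)/2$. Let $\hat S$ maximize $e^{-Q(\kappa+d)|T|}p_T(\y)$ over the sets $T$ with $\omega_T>0$. For each $\epsilon>0$ there is $c>0$ such that, uniformly in $\omega$,
\[
\Prob(|S\sd\hat S|\ge\epsilon K)\le e^{-cM}.
\]
\end{lemma}
\begin{proof}
Fix $S$ and $B\subseteq S$. Put $j=|S\setminus B|$, $\rho=\|\x_{S\setminus B}\|^2/M$ and $q=g(\cdot\,;\Sig_B+\rho\I)$. If $T\cap S=B$, then $\A_{S\setminus B}$ is independent of $\A_T$. So $q$ is the conditional density of $\y$ given $(\A_T,\x_{S\setminus B})$, and
\begin{equation}\label{eq:unit}
\E[p_T(\y)/q(\y)]=1 .
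\end{equation}
Next,
\[
2\log\frac{p_S(\y)}{q(\y)}=\log\det(\Sig_B+\rho\I)-\log\det\Sig_S+\y^\T(\Sig_B+\rho\I)^{-1}\y-\y^\T\Sig_S^{-1}\y .
\]
Each quadratic form has the $\chi_M^2$ law, and $M\rho$ has the $\chi_{jQ}^2$ law. The first log-determinant is $(M/\sigma^2)$-Lipschitz in $\rho$. Apply Bernstein's inequality, Lemma~\ref{lem:logdet}, and \eqref{eq:concave} with $f=jQ/M$, $b'=|S|Q/M$ and $KQ/M$ in place of $b$. For any fixed $\eta>0$ we obtain
\begin{equation}\label{eq:typical}
\log\big(p_S(\y)/q(\y)\big)\ge jQ\kappa_c-\eta M
\end{equation}
outside an event of probability $e^{-cM}$. As there are at most $2^K=e^{o(M)}$ sets $B$, this holds for all of them at once.

Suppose that \eqref{eq:typical} holds and that $\hat S=T$, where $T\cap S=B$ and $|T\setminus S|=i$. Then
\[
\log\big(p_T(\y)/q(\y)\big)\ge iQ(\kappa+d)+jQd-\eta M .
\]
By \eqref{eq:unit}, Markov's inequality and \eqref{eq:count}, the probability that some $T$ with given $(B,i)$ satisfies this is at most $\exp\{-dQ(i+j)+\eta M+o(M)\}$. Take $\eta=d\epsilon b/2$ and sum over the $e^{o(M)}$ pairs $(B,i)$ with $i+j\ge\epsilon K$.
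\end{proof}

\subsection{Below the Threshold}

For small $\epsilon$, the norm bound and \eqref{eq:count} give
\begin{equation}\label{eq:norms}
\Prob\big(\|\A_U\|>2\text{ for some }U\text{ with }|U|\le\epsilon K\big)\le e^K(R/K)^{\epsilon K}e^{-M/8}\le e^{-cM}.
\end{equation}
Choose $L$ so large that $(R/K)e^{-cLQ}\to0$. Lemmas~\ref{lem:transfer} and~\ref{lem:global} now yield $\Delta/(KQ)\le CL\epsilon+o(1)$. Letting $\epsilon\to0$ proves part (a).

\subsection{Above the Threshold}

By continuity, we can fix $\alpha>0$ so that $\kappa_c':=\kappa_c(\sigma^2/(1+\alpha),b/(1+\alpha))<\kappa$. Append independent measurements of the same kind, obtaining $(\y',\A')$ with $M'=\lceil(1+\alpha)M\rceil$ rows. After multiplication by $\sqrt{M/M'}$, this is our model with limiting parameters $\sigma^2/(1+\alpha)$ and $b/(1+\alpha)$. The proofs of Lemmas~\ref{lem:logdet} and~\ref{lem:global} are unchanged when the noise variance only converges to a positive limit.

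Fix $0<\kappa'<\kappa_c'$. Let $\mathcal R$ be a uniformly chosen set of $K\lceil e^{\kappa'Q}\rceil\le R$ blocks that contains $S$. Given $\mathcal R$, the support is uniform in $\mathcal R$, so its entropy satisfies $\kappa'KQ\le\mathsf H(S\mid\mathcal R)\le CM$. Lemma~\ref{lem:global} applies to this reduced problem. With \eqref{eq:count} and Fano's argument it gives $\mathsf H(S\mid\y',\A',\mathcal R)\le C\epsilon M+o(M)$ for every $\epsilon>0$. For the differential entropy $\mathsf h$ we get
\[
\mathsf h(\y'\mid\A')\ge\mathsf h(\y'\mid\A',\mathcal R)\ge\mathsf h(\y'\mid\A',S)+\kappa'KQ-o(M).
\]
By Lemma~\ref{lem:logdet} and the definition of $\kappa_c'$,
\[
\mathsf h(\y'\mid\A',S)=\tfrac{M'}2\log\big(2\pi e(\sigma^2+b)\big)-\kappa_c'KQ+o(M).
\]
Letting $\kappa'\uparrow\kappa_c'$ gives $\mathsf h(\y'\mid\A')\ge\frac{M'}2\log(2\pi e(\sigma^2+b))-o(M)$.

Each appended measurement can be predicted from $\xh$ and its own row with mean square error $\sigma^2+\MSE/M$. The chain rule and the Gaussian maximum entropy bound therefore give
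\[
\mathsf h(\y'\mid\A')\le\frac M2\log\Big(2\pi e\Big(\sigma^2+\frac{KQ}M\Big)\Big)+\frac{M'-M}2\log\Big(2\pi e\Big(\sigma^2+\frac{\MSE}M\Big)\Big).
\]
Comparing the two bounds, $\MSE/M\ge b-o(1)$. Since $\MSE\le KQ$, part (b) follows. \hfill$\square$

\section{Derivation of Theorem~\ref{thm:exponent}}\label{app:exponent}

The support is now uniform. Thus $\hat S$ of Lemma~\ref{lem:global} is the maximum likelihood estimate, and it minimizes the probability of error. Ties have probability zero.

We first show that support errors force a gap:
\begin{equation}\label{eq:hamming}
\Delta\ge\E|S\setminus S'|-Ke^{-cQ\log Q}.
\end{equation}
By \eqref{eq:gap} and the exchangeability of $S$ and $S'$, we have $\Delta\ge\E\sum_{r\in S\setminus S'}\|\h_r^S\|^2$. It is enough to bound $\Prob(\|\h_r^S\|\le1\mid S)$ for $r\in S$. Given $\A$, the covariance of $\h_r^S$ is $\vm H=\A_r^\T\Sig_S^{-1}\A_r\preceq\I$, and
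\[
\tr\vm H\ge-\log\det(\I-\vm H/2)=\log\det\Sig_S-\log\det(\Sig_S-\A_r\A_r^\T/2).
\]
The deterministic approximation of the right side in Lemma~\ref{lem:logdet} is at least $Q\log\frac{v+1}{v+1/2}$, as one sees by evaluating both functions $F$ at $v=\xi_S^2$. So $\tr\vm H\ge c_0Q$ except with probability $Ce^{-cQ^2}$. In that case at least $c_0Q/2$ eigenvalues of $\vm H$ are at least $c_0/2$. The chi-square lower tail then bounds the conditional probability of $\|\h_r^S\|\le1$ by $e^{-cQ\log Q}$. This proves \eqref{eq:hamming}.

\subsection{Growing $K$: Local Decoupling}

Fix a small $\eta>0$. Call $\A$ \emph{good for $S$} if, for every non-empty $U$ with $|U|\le\epsilon K$,
\[
\|\A_U\|\le2\qquad\text{and}\qquad\|\Gam-\xi^2\I\|\le\eta,\quad\text{where }\Gam=(\A_U^\T\Sig_{S\setminus U}^{-1}\A_U)^{-1}.
\]
For a suitable $\epsilon=\epsilon(\eta)>0$, this fails with probability at most $e^{-cM}$. To see it, let $\eta'$ be a small multiple of $\eta$. By Lemma~\ref{lem:logdet}, $\tr\Sig_S^{-1}/M$ is within $\eta'$ of $\xi^{-2}$ except with probability $e^{-cM^2}$. The rank bound gives $|\tr\Sig_{S\setminus U}^{-1}-\tr\Sig_S^{-1}|\le\epsilon KQ/\sigma^2$. For a fixed unit vector $\vm e$, the vector $\A_U\vm e\sim\mathcal N(\vm0,\I/M)$ is independent of $\Sig_{S\setminus U}$. So $\vm e^\T\A_U^\T\Sig_{S\setminus U}^{-1}\A_U\vm e$ is within $\eta'$ of $\tr\Sig_{S\setminus U}^{-1}/M$, except with probability $2e^{-c(\eta')M}$.

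The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the sphere, and $9^{|U|Q}$ points suffice for such a net \cite{Vershynin}. By \eqref{eq:count}, the union over all $U$ and all net points costs $e^{C\epsilon M+o(M)}$. Taking $\epsilon$ small and using \eqref{eq:norms} proves the assertion. Since $M/Q\to\infty$, events of probability $e^{-cM}$ do not affect the exponent.

For each $K$-set $S$, define the following functions of $(\y,\A)$:
\[
\z_r^S=(\xi^2+\ind\{r\in S\})\,\h_r^S,\qquad u_r^S=\frac{\|\z_r^S\|^2}{Q(1+\xi^2)} .
\]
Let $\A$ be good for $S$, let $|U|\le\epsilon K$, and put $B=S\setminus U$ and $\vm w=\Gam\A_U^\T\Sig_B^{-1}\y$. For $T$ with $T\setminus U=B$, let $\vm P_T$ be the restriction of $\D_T$ to the blocks in $U$. When $T$ is the true support, $\vm w$ equals $\x_U$ plus independent Gaussian noise of covariance $\Gam$, and it is sufficient for $\x_U$. This and the Woodbury identity give
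\[
\frac{p_T(\y)}{p_B(\y)}=\frac{g(\vm w;\Gam+\vm P_T)}{g(\vm w;\Gam)},\qquad
\z_U^T=(\xi^2\I+\vm P_T)(\Gam+\vm P_T)^{-1}\vm w .
\]
We draw two consequences from $\|\Gam-\xi^2\I\|\le\eta$, with $C$ independent of $\eta$. First, if $|T|=K$ and $U=S\sd T$, then
\begin{gather}
\|\z_U^T-\z_U^S\|\le C\eta\|\z_U^S\|,\label{eq:stable}\\
\Big|\frac{2\xi^2}Q\log\frac{p_T(\y)}{p_S(\y)}-\sum_{r\in T\setminus S}u_r^S+\sum_{r\in S\setminus T}u_r^S\Big|\le C\eta\sum_{r\in U}(1+u_r^S).\label{eq:local}
\end{gather}
Second, given $\A$ and the true support $S$, the vector $\z_U^S$ is Gaussian with covariance between $(1-C\eta)\vm\Xi$ and $(1+C\eta)\vm\Xi$, where $\vm\Xi=\xi^2\I+\vm P_S$. For $|U|\le3$, its density thus lies between
\begin{equation}\label{eq:sandwich}
e^{-C'\eta Q}g(\cdot\,;(1-C\eta)\vm\Xi)\qquad\text{and}\qquad e^{C'\eta Q}g(\cdot\,;(1+C\eta)\vm\Xi).
\end{equation}
Under $g(\cdot\,;\vm\Xi)$ the $u_r^S$ are independent, with law $\chi_Q^2/Q$ for $r\in S$ and $\chi_Q^2/(\theta Q)$ for $r\notin S$.

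Write $X\lesssim Y$ if $X\le e^{Q\varphi(\eta)}Y$ for large $Q$, where $\varphi(\eta)\to0$ as $\eta\to0$. Put $\Lambda_1(u)=Ke^{-QJ(u)}$ and $\Lambda_0(u)=Re^{-QJ(\theta u)}$. The number $\Ex$ in \eqref{eq:Ea} satisfies
\begin{equation}\label{eq:Lambda}
\max_{1/\theta\le u\le1}\min\{\Lambda_1(u),\Lambda_0(u),\Lambda_0(u)\Lambda_1(u)\}=Ke^{-Q(\Ex+o(1))}.
\end{equation}

\subsection{Growing $K$: Upper Bound}

Take $a=2$ in Lemma~\ref{lem:transfer}. Choose $L\ge1$, independently of $\eta$, so that $Re^{-cLQ}\le Ke^{-Q(\Ex+1)}$. Write $u_r=u_r^S$, $L'=(1+\xi^2)L$ and $Z'=\sum_ru_r\ind\{u_r>L'\}$. Let $\mathcal F$ be the event that $\A$ is good for $S$ and $|S\sd\hat S|\le\epsilon K$. Then $\Prob(\mathcal F^c)\le e^{-cM}$ by Lemma~\ref{lem:global}, and $Z'\le(1+\xi^2)Z/Q$ on $\mathcal F$.

Work on $\mathcal F$, put $j=|S\setminus\hat S|$, and suppose that $Z'<\eta j$. Let $\bar u_0$ be the average of $\min(u_r,L')$ over $\hat S\setminus S$, and let $\bar u_1$ be the average of $u_r$ over $S\setminus\hat S$. Since $p_{\hat S}(\y)\ge p_S(\y)$, \eqref{eq:local} gives $\bar u_1\le\bar u_0+C_1\eta$, with $C_1$ independent of $\eta$. Choose $\tau$ in the grid $\eta\mathbb Z\cap[0,L']$ with $\tau\le\bar u_0<\tau+\eta$. By Markov's inequality applied to the two averages, both
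\[
N_0(\tau)=\#\{r\notin S:u_r\ge\tau-\eta\}\quad\text{and}\quad N_1(\tau)=\#\{r\in S:u_r\le\tau+(C_1+2)\eta\}
\]
are at least $\eta j/(L'+1)$. Whether or not $Z'<\eta j$, we thus have on $\mathcal F$
\[
j\le\frac{Z'}\eta+\frac{L'+1}\eta\sum_\tau\min\{N_0(\tau),N_1(\tau)\},
\]
where the sum is over the finite grid.

The counts are integers, so $\min\{N_0,N_1\}\le N_0N_1$. Let $u$ be the point of $[1/\theta,1]$ nearest to $\tau$. Given a good $\A$, \eqref{eq:sandwich} and the chi-square tail bounds show that the means of $N_0$, $N_1$ and $N_0N_1$ are $\lesssim\Lambda_0(u)$, $\Lambda_1(u)$ and $\Lambda_0(u)\Lambda_1(u)$, respectively. By \eqref{eq:Lambda}, $\E[j\ind_{\mathcal F}]\lesssim Ke^{-Q\Ex}$. Then \eqref{eq:transfer} gives $\Delta\lesssim KQe^{-Q\Ex}$.

\subsection{Growing $K$: Lower Bound}

Let $u$ attain the minimum in \eqref{eq:Ea}. Write $\Lambda_i=\Lambda_i(u)$, $\mathcal I=[u-\sqrt\eta,u+\sqrt\eta]$ and $n_S=\#\{r:u_r^S\in\mathcal I\}$. Given $(\y,\A)$, call an ordered pair $(S,T)$ of $K$-sets a \emph{link} if
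\begin{itemize}
\item $|S\sd T|=2$ and $\A$ is good for both sets, and
\item $u_r^S\in\mathcal I$ and $u_r^T\in\mathcal I$ for both $r\in S\sd T$.
\end{itemize}
This relation is symmetric. Put $m_{S,T}=\min(\pi_S,\pi_T)$ on links and $m_{S,T}=0$ otherwise.

Fix a block $r$, and let $\bar\pi_r=\sum_{S\ni r}\pi_S$. Among the links with $S\setminus T=\{r\}$, a given $S$ occurs at most $n_S$ times and a given $T$ at most $n_T$ times. The sum of $m_{S,T}/(n_S+n_T)$ over these links is therefore at most $\min(\bar\pi_r,1-\bar\pi_r)\le2\bar\pi_r(1-\bar\pi_r)$. Summing over $r$ and applying the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:links}
2\,\E|S\setminus S'|\ \ge\ \E\sum_{\text{links}}\frac{m_{S,T}}{n_S+n_T}\ \ge\ \frac{\big(\E\sum m_{S,T}\big)^2}{2\,\E\sum m_{S,T}\,n_S}.
\end{equation}
To evaluate the sums, note that $\E[\pi_SX]=\omega_S\E[X\mid S\text{ is true}]$ for any function $X\ge0$ of $(\y,\A)$.

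On a link, \eqref{eq:local} gives $m_{S,T}\ge e^{-C\sqrt\eta Q}\pi_S$. For fixed $S,T$ with $|S\sd T|=2$, the matrix is good for both with probability at least $1/2$. By \eqref{eq:stable}, the pair is then a link whenever $|u_r^S-u|<\sqrt\eta/2$ for both $r\in S\sd T$. By \eqref{eq:sandwich}, this has conditional probability $\gtrsim e^{-Q(J(u)+J(\theta u))}$ when $S$ is true. Each $S$ has $K(R-K)\ge KR/2$ such neighbours $T$. Hence
\[
\E\sum m_{S,T}\gtrsim\Lambda_0\Lambda_1 .
\]
The sum $\E\sum m_{S,T}n_S$ is at most the mean number of triples $(r,r',r'')$ with $r\in S$, $r'\notin S$ and $u_r^S,u_{r'}^S,u_{r''}^S\in\mathcal I$, counted on the event that $\A$ is good for the true support $S$. The block $r''$ is one of $r,r'$, another active block, or another inactive block. So \eqref{eq:sandwich} gives
\[
\E\sum m_{S,T}\,n_S\lesssim\Lambda_0\Lambda_1(1+\Lambda_1+\Lambda_0).
\]
By \eqref{eq:links}, $\E|S\setminus S'|\gtrsim\min\{\Lambda_0\Lambda_1,\Lambda_0,\Lambda_1\}=Ke^{-Q(\Ex+o(1))}$. With \eqref{eq:hamming}, this gives $\Delta\gtrsim KQe^{-Q\Ex}$. Letting $\eta\to0$ in the two bounds proves part (a).

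\subsection{Fixed $K$: The Saddle Point}

Let $P_e=\Prob(\hat S\ne S)$. Since $\E|S\setminus S'|\ge\Prob(S'\ne S)\ge P_e$, \eqref{eq:hamming}, Proposition~\ref{prop:basic} and H\"older's inequality give
\[
P_e-Ke^{-cQ\log Q}\le\Delta\le C_kMP_e^{1-1/k}\qquad\text{for every integer }k\ge2 .
\]
It thus suffices to show that $P_e$ has the exponent \eqref{eq:Eb}.

Fix $j$, and let $\Ex_j$ be the inner minimum in \eqref{eq:Eb}. Put $f=jb/K$, $\Phi=jJ+\Psi_j$, and $G_\lambda=jJ+\lambda\Phi$ for $\lambda\in[0,1]$. The function $F(v;\sigma^2+uf,b-f)$ is jointly convex in $(\log v,\log u)$, so $\Psi_j$ is convex in $\log u$. It is also bounded below. Hence $G_\lambda$ has a unique minimizer $u_\lambda$, which is continuous in $\lambda$. We have $u_0=1$ and $\Phi(1)\ge j\kappa_c>j\kappa$.

If $\Phi(u_1)\ge j\kappa$, take $\lambda=1$. Otherwise take $\lambda\in(0,1)$ with $\Phi(u_\lambda)=j\kappa$. Write $u=u_\lambda$ and $t=1/(1+\lambda)\in[1/2,1)$. The inequality $[\Phi-j\kappa]^+\ge\lambda(\Phi-j\kappa)$ holds everywhere and is an equality at $u$. Therefore
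\begin{equation}\label{eq:saddle}
\Phi(u)\ge j\kappa,\qquad \Ex_j=G_\lambda(u)-\lambda j\kappa=jJ(u)+\Phi(u)-j\kappa .
\end{equation}
Let $v_*=v(\sigma^2+uf,b-f)$. Since $\Psi_j'(u)=j/(2v_*)$, the equation $G_\lambda'(u)=0$ reads
\begin{equation}\label{eq:stationary}
u=\frac{v_*}{v_*+1-t}.
\end{equation}
In the remainder, fix the true support $S$ and a set $B\subset S$ with $|S\setminus B|=j$. For $w>0$, put $\vm C_w=\Sig_B+(wjQ/M)\I$ and $q_w=g(\cdot\,;\vm C_w)$.

\subsection{Fixed $K$: Upper Bound}

Let $\bar p_T=p_T\ind\{\log\det\Sig_T\le M(V(\sigma^2,b)+\eta)\}$. By Lemma~\ref{lem:logdet}, $\bar p_T=p_T$ for all $K$-sets $T$, except with probability $CR^Ke^{-cM^2}$, which is negligible. Outside this event, the probability that $\hat S\cap S=B$ is at most
\begin{equation}\label{eq:gallager}
R^{j\lambda}\,\E\int\big(\E[\bar p_S(\y)^t\mid\A_B]\big)^{1+\lambda}d\y .
\end{equation}
This is Gallager's argument. Given $(\A_S,\y)$, bound the union over the at most $R^j$ competitors by $\big(\sum_T\E(\bar p_T/\bar p_S)^t\big)^\lambda$, where the mean is over the independent matrix $\A_{T\setminus B}$. Then average, using $1-t\lambda=t$.

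The integral can be evaluated through three Gaussian identities:
\begin{gather*}
p_S(\y)^t=\det(2\pi\Sig_S)^{(1-t)/2}\,p_S(\sqrt t\,\y),\qquad
\E[p_S\mid\A_B]=\int_0^\infty\psi(w)\,q_w\,dw,\\
\int q_w(\sqrt t\,\y)^{1+\lambda}\,d\y=\det(2\pi\vm C_w)^{-\lambda/2}.
\end{gather*}
Here $\psi$ is the density of $\chi_{jQ}^2/(jQ)$, and the second identity follows by conditioning on $\x_{S\setminus B}$. Jensen's inequality for the measure $e^{-w}dw$ gives $(\int\psi q_w\,dw)^{1+\lambda}\le\int e^{\lambda w}(\psi q_w)^{1+\lambda}dw$. So \eqref{eq:gallager} is at most
\[
R^{j\lambda}e^{\lambda M(V(\sigma^2,b)+\eta)/2}\int_0^\infty e^{\lambda w}\psi(w)^{1+\lambda}\,\E\big[(\det\vm C_w)^{-\lambda/2}\big]\,dw .
\]
Stirling's formula gives $\psi(w)\le C\sqrt Q\,w^{-1}e^{-jQJ(w)}$. Lemma~\ref{lem:logdet} applies to $\vm C_w$ uniformly in $w$. As $0<\partial V/\partial s\le1/s$, replacing $KQ/M$ by $b$ changes the exponent by $o(Q)(1+J(w))$, uniformly in $w$. The bound becomes
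\[
e^{Q(\lambda j\kappa+C\eta)}\int_0^\infty e^{\lambda w}w^{-1-\lambda}\exp\{-QG_\lambda(w)+o(Q)(1+J(w))\}\,dw .
\]
Since $G_\lambda\ge J-C$ and $e^{\lambda w}w^{-1-\lambda}e^{-6J(w)}$ is integrable, the integral is at most $e^{-QG_\lambda(u)+o(Q)}$. Use \eqref{eq:saddle}, sum over the finitely many $B$, and let $\eta\to0$. This gives $P_e\le\exp\{-Q\min_j\Ex_j+o(Q)\}$.

\subsection{Fixed $K$: Lower Bound}

Consider the model with $n$ inactive blocks. Let $\mathcal W$ be the event that $p_S(\y)>p_T(\y)$ for every other $K$-set $T\supseteq B$, and let $P(n)=\Prob(\mathcal W^c)$. Take $n=\lceil e^{Q(\Phi(u)/j+\eta)}\rceil$, which exceeds $R$ by \eqref{eq:saddle}. A competitor uses at most $j$ inactive blocks. Keeping a random subset of $R-K\ge j$ of the inactive blocks therefore shows that
\begin{equation}\label{eq:thin}
P_e\ge P(R-K)\ge\frac{\binom{R-K}j}{\binom nj}P(n)\ge\Big(\frac R{2Kn}\Big)^jP(n).
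\end{equation}

Let $\tilde p$ be the tilted density between $p=p_S$ and $q=q_u$ at $t$. By Lemma~\ref{lem:logdet}, for each $\tau\in(0,1)$ the ratio $\chi(\tau)/Q$ converges in probability to
\[
\bar\chi(\tau)=\frac K{2b}\Big[\min_{v>0}\Big\{F(v;\sigma^2+\tau uf,b-f)+f\log\Big(1+\frac{1-\tau}v\Big)\Big\}-(1-\tau)V(\sigma^2,b)-\tau V(\sigma^2+uf,b-f)\Big].
\]
At $\tau=t$, the minimizer solves
\[
v=\sigma^2+tuf+\frac{(b-f)v}{1+v}+\frac{f(1-t)v}{v+1-t}.
\]
By \eqref{eq:stationary}, the solution is $v_*$. Substituting it, and using $(1-t)u/v_*=1-u$, we find
\[
\bar\chi(t)=jJ(u)+(1-t)\Psi_j(u),\qquad \bar\chi'(t)=-\Psi_j(u).
\]
Since $\chi$ is concave and $\bar\chi$ is differentiable, $\chi'(t)/Q\to\bar\chi'(t)$ in probability. Now draw $\A$ from its usual law and $\y$ from $\tilde p$. The sum in \eqref{eq:llr} has variance $O(Q)$, so $\ell/Q\to\Psi_j(u)$. Consequently, in probability,
\begin{equation}\label{eq:ratios}
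\frac1Q\log\frac{\tilde p}{q_u}=\frac{\chi(t)+t\ell}Q\to\Phi(u),\qquad
\frac1Q\log\frac{\tilde p}{p_S}=\frac{\chi(t)-(1-t)\ell}Q\to jJ(u).
\end{equation}

If $\y$ is drawn from $q_u$, the $n+j$ blocks of $\A$ outside $B$ are exchangeable given $(\y,\A_B)$. The event $\mathcal W$ then has probability at most $1/\binom{n+j}j\le j!\,e^{-Q(\Phi(u)+j\eta)}$. By the first limit in \eqref{eq:ratios}, its probability under the tilted law tends to zero. By the second limit, $P(n)\ge e^{-QjJ(u)-o(Q)}$. Combining this with \eqref{eq:thin} and \eqref{eq:saddle},
\[
P_e\ge\exp\{-Q(\Ex_j+j\eta)-o(Q)\}.
\]
This holds for every $j$ and every $\eta>0$, which proves part (b). \hfill$\square$

\begin{thebibliography}{99}
\bibitem{CRT} E.~J. Cand\`es, J.~Romberg, and T.~Tao, ``Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~2, 2006.
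\bibitem{Donoho} D.~L. Donoho, ``Compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, 2006.
\bibitem{VCS} M.~Vehkaper\"a, S.~Chatterjee, and M.~Skoglund, ``Analysis of MMSE estimation for compressive sensing of block sparse signals,'' in \emph{Proc. IEEE ITW}, 2011; corrected version arXiv:1204.5707.
\bibitem{TH} D.~N.~C. Tse and S.~V. Hanly, ``Linear multiuser receivers: Effective interference, effective bandwidth and user capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~2, 1999.
\bibitem{RP} G.~Reeves and H.~D. Pfister, ``The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~4, 2019.
\bibitem{BMDK} J.~Barbier, N.~Macris, M.~Dia, and F.~Krzakala, ``Mutual information and optimality of approximate message-passing in random linear estimation,'' arXiv:1701.05823.
\bibitem{ZBK} J.~Zhu, D.~Baron, and F.~Krzakala, ``Performance limits for noisy multi-measurement vector problems,'' arXiv:1604.02475.
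\bibitem{Flam} J.~T. Fl{\aa}m, S.~Chatterjee, K.~Kansanen, and T.~Ekman, ``Minimum mean square error estimation under Gaussian mixture statistics,'' arXiv:1108.3410.
\bibitem{Renna} F.~Renna, R.~Calderbank, L.~Carin, and M.~R.~D. Rodrigues, ``Reconstruction of signals drawn from a Gaussian mixture via noisy compressive measurements,'' \emph{IEEE Trans. Signal Process.}, vol.~62, 2014.
\bibitem{NRC} M.~Nokleby, M.~Rodrigues, and R.~Calderbank, ``Discrimination on the Grassmann manifold: Fundamental limits of subspace classifiers,'' arXiv:1404.5187.
\bibitem{BMNT} C.~Butucea, E.~Mammen, M.~Ndaoud, and A.~B. Tsybakov, ``Variable selection, monotone likelihood ratio and group sparsity,'' arXiv:2112.15042.
\bibitem{RXZ} G.~Reeves, J.~Xu, and I.~Zadik, ``The all-or-nothing phenomenon in sparse linear regression,'' in \emph{Proc. COLT}, 2019; arXiv:1903.05046.
\bibitem{VS} S.~Verd\'u and S.~Shamai, ``Spectral efficiency of CDMA with random spreading,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~2, 1999.
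\bibitem{HKLNP} W.~Hachem, O.~Khorunzhiy, P.~Loubaton, J.~Najim, and L.~Pastur, ``A new approach for mutual information analysis of large dimensional multi-antenna channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~9, 2008.
\bibitem{SC} J.~Scarlett and V.~Cevher, ``Limits on support recovery with probabilistic models: An information-theoretic framework,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~1, 2017.
\bibitem{JB} A.~Joseph and A.~R. Barron, ``Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~5, 2012.
\bibitem{Gallager} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{SGB} C.~E. Shannon, R.~G. Gallager, and E.~R. Berlekamp, ``Lower bounds to error probability for coding on discrete memoryless channels.~I,'' \emph{Inf. Control}, vol.~10, 1967.
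\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{Vershynin} R.~Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' arXiv:1011.3027.
\end{thebibliography}

\end{document}
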